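\documentclass[11pt]{amsart}

\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,mathtools}
\usepackage{microtype}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\N}{\mathbb N}
\newcommand{\intt}{\operatorname{int}}
\newcommand{\cone}{\operatorname{cone}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\cG}{\mathcal G}
\newcommand{\cP}{\mathcal P}
\newcommand{\BP}{\mathcal F_{\mathrm{BP}}}

\begin{document}

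\title[Discrete Families of Bishop--Phelps Cones]{Discrete Families of Bishop--Phelps Cones:\\
Directional Fineness, Renorming, and Separation without Compactness}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
When the Bishop--Phelps cones of a normed space are directionally fine,
finitely many of them separate a locally compact cone from any closed cone
meeting it only at the origin. We ask whether a $\sigma$-discrete, or at
least a point-countable, family can do the same for arbitrary cones. For
subspaces of Banach spaces with a strong Markushevich basis, we prove that
the following properties are equivalent up to renorming: the
Bishop--Phelps cones contain a $\sigma$-discrete directionally fine family;
point-countable Bishop--Phelps separation is always possible; the norm is
locally the supremum of countably many functionals.

For Banach spaces in this class that contain no copy of $c_0$, these
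properties hold exactly when the space embeds into $\ell_\infty$. They fail
for every equivalent norm on a nonseparable reflexive space, Hilbert spaces
included. They can be achieved in $c_0(\Gamma)$ for every set $\Gamma$, and
in $\ell_1(\Gamma)$ if and only if $\Gamma$ has at most the cardinality of
the continuum.
\end{abstract}

\maketitle

\section{Introduction}

Bishop--Phelps cones are a standard means of separating nonconvex cones,
since each of them is described by one functional, one number, and the norm.
Garc\'ia-Casta\~no and Melguizo-Padial \cite{GM} recently isolated the local
property behind such separation. They call a family of cones
\emph{directionally fine} if every direction is interior to arbitrarily
narrow members of the family. They prove that the Bishop--Phelps family has
this property exactly when the norm has property~$(G)$, that is, when all
unit vectors are denting points of the ball. Compactness of the set of
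directions then gives finite separating families and max-type separators.
The finite approximations in the sequel \cite{GM2} also rest on compactness.

We ask what replaces finiteness when compactness is dropped. Topology
suggests an answer. Directional fineness says that the cones induce a base
of the unit sphere, and by Stone's theorem \cite{Stone} every metric space
has a $\sigma$-discrete base. The question is whether such a base can be
made of Bishop--Phelps cones, or equivalently of slices of the unit ball. If
it can, then any cone can be separated from any closed cone meeting it only
at the origin, by a function that is locally of max-type wherever it is
positive. In separable spaces, the Lindel\"of property shows that $(G)$ is
enough.

The purpose of this paper is to answer the question without separability.
It turns out that no amount of rotundity suffices. In a nonseparable Hilbert
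space, under any equivalent norm, there are a hyperplane and a closed cone
such that every Bishop--Phelps family separating them covers some direction
uncountably many times. The decisive condition is instead a weak form of
polyhedrality. We call a norm \emph{locally countable} if, near each nonzero
point, it is the supremum of countably many functionals from the dual ball.
Our main result, Theorem~\ref{thm:main}, is summarized by the scheme
\[
\begin{aligned}
&\text{$\sigma$-discrete directionally fine Bishop--Phelps family}\\
&\qquad\Longleftrightarrow\ \text{point-countable Bishop--Phelps separation}\\
&\qquad\Longleftrightarrow\ \text{locally countable norm},
\end{aligned}
\]
where each line is understood up to equivalent renorming. The downward
implications hold in all normed spaces. We prove the converse for spaces
with a coordinate system in the sense of Definition~\ref{def:coordinates}.
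This class contains every subspace of a Banach space with a strong
Markushevich basis, and hence all weakly compactly generated spaces and all
spaces $\ell_1(\Gamma)$.

The characterization is easy to apply. A Banach space without copies of
$c_0$ has an equivalent locally countable norm if and only if it embeds into
$\ell_\infty$. Thus the answer to our question, after renorming, is positive
for $\ell_p(\Gamma)$, $1<p<\infty$, only when $\Gamma$ is countable. It is
positive for $\ell_1(\Gamma)$ exactly when $|\Gamma|\leq2^{\aleph_0}$, and
for $c_0(\Gamma)$ always.

Two lines of earlier work are close to ours. Fonf and Zanco \cite{FoZa}
characterized the isomorphically polyhedral separable Banach spaces through
countable point-finite covers of the sphere by slices. Our necessary
condition is a point-countable counterpart of theirs. The converse is a
different problem, because a single norm must provide a base, and must
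therefore have property~$(G)$. The second line is the use of Stone's theorem
in locally uniformly rotund (LUR) renorming by Molt\'o, Orihuela, Troyanski,
and Valdivia \cite{MOTV}. In particular, Orihuela and Troyanski \cite{OT}
characterize LUR renormability by a base of the norm topology whose members
are kept apart by countably many families of convex functions. That theory
works with auxiliary sets and functions. We determine, in the class above,
when the base can consist of slices of the unit ball itself. Norms that
locally depend on countably many functionals were studied by Fabian and
Zizler \cite{FaZi}. In weakly Lindel\"of determined spaces they are exactly
our locally countable norms, so the main theorem also gives a geometric
characterization of their existence.

The main difficulty in the construction is that local countability is not
preserved by infinite sums, which are the usual way to produce rotund norms.
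We use instead the supremum of a tree of convex functions. Each node carries
a $\sigma$-discrete cover, and its successors are placed in the gap between
the function and the upper envelope of that cover. Every point then selects
a branch along which it stays covered by sets that shrink to it.

Section~2 contains the definitions and the separation result for
$\sigma$-discrete families. Section~3 derives the necessary conditions, and
Section~4 constructs the norm. Section~5 states the characterization and
applies it to classical spaces.

\section{Discrete Families and Locally Countable Norms}

In this section we fix the terminology and record what a $\sigma$-discrete
directionally fine family provides in the absence of compactness.

Throughout, $X$ is a real normed space of dimension at least two, with dual
$X^*$, closed unit ball $B_X$, and unit sphere $S_X$. We write
$B(x,r):=x+rB_X$, $t_+:=\max\{t,0\}$, and $\N:=\{1,2,\ldots\}$. A cone is a
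nonempty set stable under multiplication by nonnegative scalars. It need not
be convex. Embeddings are linear and isomorphic.

For $f\in S_{X^*}$ and $0<\alpha<1$, the associated Bishop--Phelps cone and
its interior are
\[
C(f,\alpha)=\{x:f(x)\geq\alpha\|x\|\},\qquad
\intt C(f,\alpha)=\{x:f(x)>\alpha\|x\|\}.
\]
If $N$ is an equivalent norm, $\BP(N)$ denotes the family of Bishop--Phelps
cones of $(X,N)$, and $S_N$ its unit sphere.

Following \cite[Definition~2.6]{GM}, a family $\cF$ of closed cones is
\emph{directionally fine} if for all $u\in S_X$ and $0<\varepsilon<1$ some
$C\in\cF$ satisfies $u\in\intt C$ and $C\subset\cone B(u,\varepsilon)$.
Equivalently, the sets $S_X\cap\intt C$ form a base of $S_X$; see
\cite[Remark~3.15]{GM}.

\begin{definition}
A family $(E_i)_{i\in I}$ of subsets of $X$ is \emph{uniformly discrete} if
there is $d>0$ such that $\|y-z\|\geq d$ whenever $y\in E_i$, $z\in E_j$,
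and $i\neq j$. It is \emph{$\sigma$-discrete} if it is a countable union of
uniformly discrete families. For a family of cones, these terms refer to the
intersections with $S_X$. A family of cones is \emph{point-countable} if
each nonzero vector is interior to at most countably many members.
\end{definition}

For a fixed family of cones, none of these properties changes when the norm
is replaced by an equivalent one. We have chosen the strong, metric form of
$\sigma$-discreteness and the weak form of point-countability, so our
equivalences also cover intermediate notions such as $\sigma$-local
finiteness. We shall often use the fact that a family remains
$\sigma$-discrete when each member is replaced by countably many of its
subsets.

\begin{definition}
Let $L$ and $K$ be cones with $L\cap K=\{0\}$. A family of cones
$(C_i)_{i\in I}$ \emph{separates $L$ from $K$} if
$L\setminus\{0\}\subset\bigcup_i\intt C_i$ and $C_i\cap K=\{0\}$ for all $i$.
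\end{definition}

The next observation is the noncompact form of
\cite[Theorem~3.23 and Corollary~3.24]{GM}. As there, we put
$L_\varepsilon:=\cone((L\cap S_X)+\varepsilon B_X)$.

\begin{proposition}\label{prop:separation}
Let $\cF\subset\BP(\|\cdot\|)$ be directionally fine. Let $L\neq\{0\}$ be a
cone, let $K$ be a closed cone with $L\cap K=\{0\}$, and let
$0<\varepsilon<1$. Then $L$ is separated from $K$ by a subfamily of $\cF$
whose members lie in $L_\varepsilon$.

If $\cF$ is $\sigma$-discrete, there is moreover a $1$-Lipschitz positively
homogeneous function $\Phi:X\to[0,+\infty)$ that is positive on
$L\setminus\{0\}$ and vanishes on $K$ and outside $L_\varepsilon$. Near each
point where it is positive, $\Phi$ is the maximum of finitely many functions
$c(f-\alpha\|\cdot\|)$ with $c>0$ and $C(f,\alpha)\in\cF$.
\end{proposition}

\begin{proof}
For $u\in L\cap S_X$, take $0<r<\min\{\varepsilon,d(u,K)\}$ and a member of
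$\cF$ that is contained in $\cone B(u,r)$ and has $u$ in its interior. These
cones form the required subfamily $(C(f_i,\alpha_i))_{i\in I}$.

In the $\sigma$-discrete case, split $I$ into sets $I_n$, $n\in\N$, indexing
uniformly discrete families, and put
\[
\Phi(x):=\sup_{n\in\N,\ i\in I_n}2^{-n}\bigl(f_i(x)-\alpha_i\|x\|\bigr)_+ .
\]
Only the last assertion needs comment. The terms with $i\in I_n$ are bounded
by $2^{-n}\|\cdot\|$, so only finitely many $n$ matter near a point where
$\Phi>0$. For each of them, a small neighborhood of the point meets at most
one cone with index in $I_n$.
\end{proof}

The following property of a norm will govern the existence of such families.

\begin{definition}
The norm of $X$ is \emph{locally countable} if for every $x\neq0$ there are a
neighborhood $U$ of $x$ and a countable set $A\subset B_{X^*}$ such that
$\|y\|=\sup_{f\in A}f(y)$ for all $y\in U$.
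\end{definition}

\begin{example}\label{ex:lc}
Local countability passes to subspaces. The norm of $\ell_\infty$ is locally
countable, with one set $A$ for all points. So is the norm of $c_0(\Gamma)$,
and more generally that of any $c_0$-sum of separable spaces. Indeed, near
$x\neq0$ it depends only on the finitely many summands in which the
component of $x$ has norm greater than $\|x\|/2$.
\end{example}

\section{Point-Countable Bishop--Phelps Families: Necessary Conditions}

We first show that point-countable separation of a single pair of cones
produces a locally countable norm. We then examine the isomorphic
restrictions imposed by such a norm.

\begin{theorem}\label{thm:necessary}
Let $h\in S_{X^*}$, $L:=\ker h$, and $K:=\{x:|h(x)|\geq\|x\|/2\}$. If a
point-countable family of Bishop--Phelps cones separates $L$ from $K$, then
$X$ has an equivalent locally countable norm.
\end{theorem}

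\begin{proof}
Let $(C(f_i,\alpha_i))_{i\in I}$ be the family, and choose $z\in S_X$ with
$h(z)\geq7/8$. Then $B(\pm z,1/4)\subset K\setminus\{0\}$. Given $i$, take
$z_i\in\{z,-z\}$ with $f_i(z_i)\geq0$. For every $b\in B_X$,
\[
\tfrac14f_i(b)\leq f_i\bigl(z_i+\tfrac14b\bigr)
<\alpha_i\bigl\|z_i+\tfrac14b\bigr\|\leq\tfrac54\alpha_i .
\]
Hence $\alpha_i\geq1/5$. Put $g_i:=f_i/\alpha_i$ and
$p(y):=\sup_i|g_i(y)|$ for $y\in L$. Since the interiors of the cones cover
$L\setminus\{0\}$, we have $\|y\|<p(y)\leq5\|y\|$ for $0\neq y\in L$.

Fix $0\neq x\in L$. By point-countability at $x$ and $-x$, the set
$J:=\{i:|g_i(x)|>\|x\|\}$ is countable. The continuous seminorm
$\sup_{i\notin J}|g_i|$, taken to be zero if $J=I$, is smaller than $p$ at
$x$, and hence near $x$. Thus $p=\sup_{i\in J}|g_i|$ near $x$, and $p$ is a
locally countable norm on $L$.

Finally, $y+tz\mapsto\max\{p(y),|t|\}$ is an equivalent norm on
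$X=L\oplus\R z$. It is locally countable at points with $y\neq0$ by the
above, and it equals $|t|$ near the remaining nonzero points.
\end{proof}

The next proof adapts the classical compactness argument for norms that
locally depend on finitely many coordinates; compare \cite{PWZ,FaZi}.

\begin{proposition}\label{prop:dichotomy}
Let $X$ be a Banach space with a locally countable norm, and let $(Y_n)$ be
closed subspaces, none of which embeds into $\ell_\infty$. Then there are
$h_n\in Y_n$ such that the finite sums $\sum_{k\leq n}\pm h_k$ are uniformly
bounded, but $\sum h_n$ is not unconditionally convergent. In particular, a
Banach space with a locally countable norm embeds into $\ell_\infty$ or
contains a copy of $c_0$.
\end{proposition}

\begin{proof}
Put $\varphi:=\max\{1,\|\cdot\|\}$. For $x\in X$, let $r(x)$ be the supremum
of those $r\in(0,1]$ for which there is a countable $A\subset B_{X^*}$ with
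\[
\varphi(y)=\max\Bigl\{1,\sup_{f\in A}f(y)\Bigr\},\qquad\forall y\in B(x,r).
\]
The function $r$ is positive and $1$-Lipschitz. The displayed identity
persists when $A$ is enlarged within $B_{X^*}$.

Let $E_0:=\{0\}$. Given the finite set $E_{n-1}$, put
$r_n:=\frac12\min_{E_{n-1}}r$, and choose one countable set $A_n$ that works
for all the balls $B(x,r_n)$, $x\in E_{n-1}$. Since $Y_n$ does not embed
into $\ell_\infty$, there is $h_n\in Y_n$ with $\|h_n\|=r_n$ and
$\sup_{f\in A_n}|f(h_n)|\leq2^{-n}$. Then
$\varphi(x\pm h_n)\leq\varphi(x)+2^{-n}$ for $x\in E_{n-1}$. Set
$E_n:=E_{n-1}+\{0,h_n,-h_n\}$. By induction, $E_n\subset2B_X$ for all $n$.

If $\sum h_n$ converged unconditionally, $\bigcup_nE_n$ would be relatively
compact. Then $r$ would have a positive infimum on this set, and
$\inf_n\|h_n\|>0$, which is impossible for a convergent series. The last
assertion follows by taking $Y_n=X$ and applying the
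Bessaga--Pe\l czy\'nski theorem \cite{BePe}: in a Banach space without
copies of $c_0$, every weakly unconditionally Cauchy series converges
unconditionally.
\end{proof}

Weakly compact subsets of $\ell_\infty$ are separable, so the two preceding
results have the following consequence.

\begin{corollary}\label{cor:reflexive}
Let $X$ be a nonseparable reflexive space, with any equivalent norm. The
cones $L$ and $K$ of Theorem~\ref{thm:necessary} are not separated by any
point-countable family of Bishop--Phelps cones. In particular, no such
family is directionally fine.
\end{corollary}

In a Hilbert space, the two axial families of \cite[Corollary~5.6]{GM}
coincide with the Bishop--Phelps family, so the corollary applies to them as
well. The following example shows that the obstruction is not caused by
convexity alone.

\begin{example}
Let $X=\ell_2(\Gamma)$ with $\Gamma$ infinite. For a nonzero rational vector
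$v$ with finite support $F$, and rationals $\delta>0$ and $0<r<\|v\|$,
consider the closed convex cone
\[
\bigl\{y\in\cone B(v,r):\
\sign(v_\gamma)y_\gamma\geq|y_\beta|+\delta\|y\|
\quad\forall\gamma\in F,\ \forall\beta\notin F\bigr\}.
\]
These cones are directionally fine: given $u\in S_X$, take
$F=\{\gamma:|u_\gamma|>\tau\}$ with $\tau$ small, $v$ close to $u$ and with
the same signs on $F$, and $\delta$ small. If two of them have the same
$\delta$ and different supports of the same size, their unit vectors are at
distance at least $\delta$. Each support carries only countably many cones,
so the family is $\sigma$-discrete.
\end{example}

\section{Construction of Discrete Bishop--Phelps Families}

We now turn to the converse. Starting from a locally countable norm, we
construct a convex function that has a $\sigma$-discrete base of sections.
A sublevel set of its symmetrization will be the new unit ball.

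\subsection{Coordinate Systems}

The structural assumption is that each vector can be recovered from its
support up to countably many choices.

\begin{definition}\label{def:coordinates}
A \emph{coordinate system} on $X$ consists of a bounded family
$(e^*_\gamma)_{\gamma\in\Gamma}$ in $X^*$ and of countable sets
$V(F)\subset X$, indexed by the finite sets $F\subset\Gamma$, such that for
every $x\in X$
\[
(x_\gamma)_{\gamma\in\Gamma}\in c_0(\Gamma),\qquad
x\in\overline{\bigcup\{V(F):F\subset\supp x,\ F\text{ finite}\}}.
\]
Here $x_\gamma:=e^*_\gamma(x)$ and $\supp x:=\{\gamma:x_\gamma\neq0\}$.
\end{definition}

\begin{remark}\label{rem:coordinates}
Conditions of this kind go back to Troyanski \cite{Tro} and are basic to the
transfer technique of \cite{MOTV}. Recall that a Markushevich basis
$(e_\gamma,e^*_\gamma)$ is \emph{strong} if each $x$ lies in the closed span
of $\{e_\gamma:\gamma\in\supp x\}$. Such a basis gives a coordinate system:
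normalize the functionals, and let $V(F)$ be the rational span of
$\{e_\gamma:\gamma\in F\}$. Every weakly Lindel\"of determined space, in
particular every weakly compactly generated space, has a strong Markushevich
basis \cite[Chapter~5]{HMVZ}.

Coordinate systems pass to arbitrary subspaces $Y\subset X$. It suffices to
replace each $v\in V(F)$ by points $y_k\in Y$, $k\in\N$, with
$\|y_k-v\|<d(v,Y)+1/k$.
\end{remark}

For the rest of this section, the norm of $X$ is locally countable and a
coordinate system is fixed. By rescaling, adding zero functionals, and
enlarging the sets $V(F)$, we may assume that $\|e^*_\gamma\|\leq1$, that
$\Gamma$ is infinite, and that $V(F)\subset V(G)$ whenever $F\subset G$.

Let $\Omega$ be the open unit ball. Affine functions are continuous, and
inequalities between functions are understood pointwise on $\Omega$. The
\emph{section} of $\varphi:\Omega\to\R$ determined by an affine function
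$\ell$ is
\[
S(\varphi,\ell):=\{y\in\Omega:\varphi(y)<\ell(y)\}.
\]

\begin{definition}
We denote by $\cP$ the class of functions $\varphi:\Omega\to\R$ for which
there is $M\geq0$ such that, near each point of $\Omega$, $\varphi$ is the
supremum of countably many $M$-Lipschitz affine functions that minorize
$\varphi$ on all of $\Omega$.
\end{definition}

The members of $\cP$ are convex and Lipschitz. The class contains the affine
functions and is stable under finite sums, finite maxima, and positive
multiples. Local countability of the norm will be used only through its
immediate consequence
\begin{equation}\label{eq:balls}
(\|\cdot-v\|-\rho)_+\in\cP\ \text{ with }M=1,
\qquad\forall v\in X,\ \forall\rho>0.
\end{equation}

\subsection{Discrete Covers by Sections}

Put $w_k:=2^{-k^2}$ and
\[
D(y):=\sup\Bigl\{\sum_{k=1}^nw_ky_{\gamma_k}^2:
n\in\N,\ \gamma_1,\ldots,\gamma_n\in\Gamma\text{ distinct}\Bigr\},
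\qquad y\in\Omega.
\]
This is the square of Day's norm \cite{Day}, with faster weights, applied to
the coordinates of $y$. The function $D$ is convex and $0\leq D\leq1$.
Moreover, $D(y)=\sum_kw_kt_k^2$, where $(t_k)$ is the nonincreasing
rearrangement of $(|y_\gamma|)$. In general $D\notin\cP$. Its role is to
recognize finite sets of coordinates.

\begin{lemma}\label{lem:day}
There are $2$-Lipschitz affine functions $\Lambda_i$ and finite sets
$F_i\subset\Gamma$, $i\in I$, with the following properties.
\begin{enumerate}
\item[(i)] The family $(S(D,\Lambda_i))_{i\in I}$ is $\sigma$-discrete.
\item[(ii)] For every $x\in\Omega$, every finite $F\subset\supp x$, and every
$\eta>0$, there is $i\in I$ with $F\subset F_i$, $x\in S(D,\Lambda_i)$, and
$\Lambda_i\leq D+\eta$.
\end{enumerate}
\end{lemma}

\begin{proof}
An index $i$ consists of an integer $n\geq0$, distinct
$\gamma_1,\ldots,\gamma_n\in\Gamma$, and rationals $b\in(0,1)$ and
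$a_1,\ldots,a_n\in[-1,1]$ such that
\begin{equation}\label{eq:admissible}
|a_k|>(1+2^{-n})b,\qquad 1\leq k\leq n.
\end{equation}
Put $F_i:=\{\gamma_1,\ldots,\gamma_n\}$ and
\[
\Lambda_i(y):=\sum_{k=1}^nw_k\bigl(2a_ky_{\gamma_k}-a_k^2\bigr)+w_{n+1}b^2 .
\]
For $\beta\notin F_i$, using $\gamma_1,\ldots,\gamma_n,\beta$ in the
definition of $D$ gives
\begin{equation}\label{eq:day}
D(y)-\Lambda_i(y)\geq
\sum_{k=1}^nw_k(y_{\gamma_k}-a_k)^2+w_{n+1}(y_\beta^2-b^2).
\end{equation}
In particular, $\Lambda_i\leq D+w_{n+1}b^2$.

To prove (i), note that there are only countably many indices with $n=0$.
Let $n\geq1$ and $d:=\min_k|a_k|-(1+2^{-n})b>0$. If $y\in S(D,\Lambda_i)$,
then \eqref{eq:day} and the inequality $w_{n+1}/w_k\leq4^{-n}$ give
$|y_{\gamma_k}-a_k|<2^{-n}b$ for $k\leq n$. Using \eqref{eq:day} once more,
we obtain
\[
|y_\gamma|>b+d\quad(\gamma\in F_i),\qquad
|y_\beta|<b\quad(\beta\notin F_i).
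\]
Hence two sections with the same $(n,b,a_1,\ldots,a_n)$ and different sets
$F_i$ are at distance at least $d$. There are countably many such parameter
tuples. For each of them, a given set $F_i$ arises from only $n!$ indices.
This proves (i).

For (ii), enumerate $\supp x$ as $\gamma_1,\gamma_2,\ldots$ so that
$t_k:=|x_{\gamma_k}|$ is nonincreasing, and put $t_k:=0$ for $k>|\supp x|$.
We claim that there are $n\geq0$ and a rational $b\in(0,1)$ with
$F\subset\{\gamma_1,\ldots,\gamma_n\}$ and
\begin{equation}\label{eq:gap}
t_k>(1+2^{-n})b\quad(1\leq k\leq n),\qquad
\sum_{k>n}w_kt_k^2<w_{n+1}b^2\leq\eta .
\end{equation}
If the support is finite, take $n=|\supp x|$ and $b$ small. Otherwise
$t_n>(1+2^{-n})^2t_{n+1}$ for infinitely many $n$, because $0<t_n\to0$ and
$\prod_n(1+2^{-n})^2<\infty$. Choose such an $n$ large enough that
$F\subset\{\gamma_1,\ldots,\gamma_n\}$ and $w_{n+1}\leq\eta$. Then choose a
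rational $b$ with
\[
(1+2^{-n})t_{n+1}<b<(1+2^{-n})^{-1}t_n .
\]
Since $\sum_{k>n}w_k\leq(1+2^{-n})w_{n+1}$, the claim follows.

Finally, take rationals $a_k$ sufficiently close to $x_{\gamma_k}$. By
\eqref{eq:gap}, they satisfy \eqref{eq:admissible}, and the resulting index
$i$ satisfies $\Lambda_i\leq D+\eta$ and
\[
D(x)-\Lambda_i(x)=\sum_{k=1}^nw_k(x_{\gamma_k}-a_k)^2
+\sum_{k>n}w_kt_k^2-w_{n+1}b^2<0.\qedhere
\]
\end{proof}

Near a given point, the countably many affine functions describing a member
of $\cP$ can be read off from a finite set of coordinates. Adding any
positive multiple of $D$ therefore gives a $\sigma$-discrete cover.

\begin{lemma}\label{lem:cover}
Let $\theta=\varphi+tD$ with $\varphi\in\cP$ and $t>0$, and let $\eta>0$.
There is a family $\cG$ of affine functions such that
$(S(\theta,\ell))_{\ell\in\cG}$ is $\sigma$-discrete and
$\psi:=\sup_{\ell\in\cG}\ell$ satisfies
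\[
\psi\in\cP,\qquad\theta<\psi\leq\theta+\eta .
\]
\end{lemma}

\begin{proof}
Let $M$ be a constant witnessing $\varphi\in\cP$. For $v\in X$ and $m\in\N$,
fix a countable set $\cA(v,m)$ of $M$-Lipschitz affine minorants of
$\varphi$ whose supremum equals $\varphi$ on $\Omega\cap B(v,1/m)$, if such
a set exists. Otherwise put $\cA(v,m):=\varnothing$. With the notation of
Lemma~\ref{lem:day}, let $\cA_i$ be the countable set
$\bigcup\{\cA(v,m):v\in V(F_i),\ m\in\N\}$, and define
\[
\cG:=\{\xi+t\Lambda_i:\ i\in I,\ \Lambda_i\leq D+\eta/t,\ \xi\in\cA_i\}.
\]
Every member of $\cG$ is $(M+2t)$-Lipschitz and bounded above by
$\theta+\eta$. Since $\xi\leq\varphi$, we have
$S(\theta,\xi+t\Lambda_i)\subset S(D,\Lambda_i)$. The sections are therefore
$\sigma$-discrete by Lemma~\ref{lem:day}(i).

Fix $x\in\Omega$. Choose $m$ such that $\varphi$ is the supremum of
countably many $M$-Lipschitz affine minorants on $\Omega\cap B(x,2/m)$.
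Choose a finite $F\subset\supp x$ and $v\in V(F)$ with $\|x-v\|<1/m$. Then
$x\in B(v,1/m)\subset B(x,2/m)$, so
$\varphi(x)=\sup\{\xi(x):\xi\in\cA(v,m)\}$. By Lemma~\ref{lem:day}(ii),
there is $i$ with $F\subset F_i$, $\Lambda_i\leq D+\eta/t$, and
$D(x)<\Lambda_i(x)$. As $\cA(v,m)\subset\cA_i$, some $\xi\in\cA_i$ satisfies
\[
\varphi(x)-\xi(x)<t\bigl(\Lambda_i(x)-D(x)\bigr).
\]
Thus $\theta(x)<\psi(x)$.

By $\sigma$-discreteness, only countably many $\ell\in\cG$ satisfy
$\ell(x)>\theta(x)$. The uniform Lipschitz bound shows that all the others
stay below $\psi-\frac12(\psi(x)-\theta(x))$ on a common neighborhood of
$x$. Hence $\psi\in\cP$.
\end{proof}

\subsection{Localization and Renorming}

The sections obtained so far need not have small diameter. The next lemma
supplies the convex terms that will make them small. It is a truncated
version of the device used in Troyanski's norm \cite{Tro} and in Deville's
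lemma \cite[Lemma~VII.1.1]{DGZ}. The truncation keeps the functions in
$\cP$.

\begin{lemma}\label{lem:localize}
There is a sequence $(R_m)_{m\in\N}$ in $\cP$, with $0\leq R_m\leq1$, having
the following property. For all $x\in\Omega$ and $\varepsilon>0$, there are
$m\in\N$, $c>0$, and an affine function $\xi$ such that $R_m=\xi$ near $x$
and
\[
R_m(y)\geq\xi(y)+c
\qquad\text{whenever }y\in\Omega,\ \|y-x\|\geq\varepsilon.
\]
\end{lemma}

\begin{proof}
For each finite $F\subset\Gamma$, write
$(V(F)\cap\Omega)\cup\{0\}=\{v_j(F):j\in\N\}$. Given integers $k\geq0$ and
$j\geq1$, and rationals $\tau,\rho,\delta\in(0,1)$ with $\delta<\tau/4$, put
\[
P_F(y):=\sum_{\gamma\in F}(|y_\gamma|-\tau)
+\delta\bigl(\|y-v_j(F)\|-\rho\bigr)_+,\qquad
R:=\sup_{|F|\leq k}P_F .
\]
The last term of $P_F$ takes values in $[0,2\delta]$, and
$0\leq P_\varnothing\leq R\leq k+1$. By \eqref{eq:balls}, each $P_F$ with
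$|F|\leq k$ belongs to $\cP$ with $M=k+1$.

If $\gamma\in F$ and $|y_\gamma|\leq\tau/2$, then
$P_{F\setminus\{\gamma\}}(y)\geq P_F(y)+\tau/2-2\delta>P_F(y)$. Thus, on
$\Omega\cap B(x,\tau/4)$, the function $R$ is the maximum of the finitely
many $P_F$ with $|F|\leq k$ and $F\subset\{\gamma:|x_\gamma|>\tau/4\}$. It
follows that $R\in\cP$. Let $(R_m)$ enumerate the countably many functions
$R/(k+1)$.

Now fix $x$ and $\varepsilon$. Choose a rational
$0<\rho<\min\{1,\varepsilon/3\}$, a finite $F\subset\supp x$, and
$v\in V(F)\cap\Omega$ with $\|x-v\|<\rho$. Choose a rational $\tau\in(0,1)$,
different from all the numbers $|x_\gamma|$, such that the finite set
$G:=\{\gamma:|x_\gamma|>\tau\}$ contains $F$. Then $v=v_j(G)$ for some $j$,
and
\[
d:=\inf_{\gamma\in\Gamma}\bigl||x_\gamma|-\tau\bigr|\in(0,\tau].
\]
Take $k:=|G|$ and a rational $0<\delta<d/4$, and consider the corresponding
function $R$.

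If $\|y-x\|<d/2$, then $|y_\gamma|-\tau$ exceeds $d/2$ for $\gamma\in G$ and
is less than $-d/2$ for $\gamma\notin G$. Since $2\delta<d/2$, this gives
$R(y)=P_G(y)$. Consequently, $R$ coincides near $x$ with
$\xi(y):=\sum_{\gamma\in G}(\sign(x_\gamma)y_\gamma-\tau)$. If
$\|y-x\|\geq\varepsilon$, then $\|y-v\|\geq2\rho$, and so
$R(y)\geq P_G(y)\geq\xi(y)+\delta\rho$. Dividing by $k+1$ completes the
proof.
\end{proof}

A series $\sum_mc_mR_m$ need not belong to $\cP$, so Lemma~\ref{lem:cover}
cannot be applied to it. We introduce the functions $R_m$ one at a time,
along the levels of a tree, in a way that preserves all the earlier covers.

\begin{proposition}\label{prop:tree}
For every $\rho>0$ there are a continuous convex function
$\Theta:\Omega\to\R$, with $\|\cdot\|\leq\Theta\leq\|\cdot\|+3\rho$, and a
$\sigma$-discrete family of sections of $\Theta$ that is a base of the norm
topology of $\Omega$.
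\end{proposition}

\begin{proof}
Let $s$ range over the finite sequences of positive integers. We write $|s|$
for the length of $s$, and $sj$ for its extension by $j\in\N$. We define
recursively numbers $\eta_s>0$ and functions $\theta_s$ of the form
$\varphi+tD$, with $\varphi\in\cP$ and $t>0$. Once $\theta_s$ and $\eta_s$
are defined, $\cG_s$ and $\psi_s$ denote the family and the function given
for them by Lemma~\ref{lem:cover}. Start with
\[
\theta_\varnothing:=\max\{\|\cdot\|,\rho\}+\rho D,\qquad
\eta_\varnothing:=\rho .
\]
For $j\in\N$, put $\lambda:=\lambda_{sj}:=2^{-|s|-j-1}$ and
\begin{equation}\label{eq:recursion}
\theta_{sj}:=(1-\lambda)\theta_s+\lambda\psi_s
+\lambda^2\bigl(R_{|s|+1}-2\bigr),\qquad
\eta_{sj}:=\lambda^2 .
\end{equation}
These functions have the required form, by \eqref{eq:balls} and because
$\psi_s$ and $R_{|s|+1}$ belong to $\cP$. From $0\leq R_{|s|+1}\leq1$ and
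$\psi_{sj}\leq\theta_{sj}+\eta_{sj}$ we obtain
\begin{align}
\psi_{sj}&\leq\theta_s+\lambda_{sj}(\psi_s-\theta_s)<\psi_s,
\label{eq:upper}\\
\theta_{sj}&\geq\theta_s+\lambda_{sj}(\psi_s-\theta_s-2\lambda_{sj}).
\label{eq:lower}
\end{align}

Let $\Theta_s$ be the supremum of the functions $\theta_{s'}$ over all $s'$
extending $s$, including $s$ itself. Iterating \eqref{eq:upper} gives
$\theta_s\leq\Theta_s\leq\psi_s$. Thus $\Theta:=\Theta_\varnothing$ is
convex and lies between $\|\cdot\|$ and $\|\cdot\|+3\rho$. Being bounded on
an open set, it is continuous. Since $S(\Theta,\ell)\subset S(\theta_s,\ell)$
and there are only countably many $s$, the open sets
\[
S(\Theta,\ell),\qquad\ell\in\bigcup_s\cG_s,
\]
form a $\sigma$-discrete family. It remains to prove that they form a base.

Fix $x\in\Omega$. We first select a branch. For any $s$, \eqref{eq:lower}
with $j$ large gives $\Theta_s(x)>\theta_s(x)$, whereas \eqref{eq:upper}
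gives $\limsup_{j\to\infty}\Theta_{sj}(x)\leq\theta_s(x)$. Since
$\Theta_s=\max\{\theta_s,\sup_j\Theta_{sj}\}$, there is $j$ with
\[
\Theta_s(x)=\Theta_{sj}(x)\leq\psi_{sj}(x)<\psi_s(x).
\]
By induction we find sequences $s_n$ of length $n\geq0$, each extending the
previous one, such that $\Theta(x)=\Theta_{s_n}(x)<\psi_{s_n}(x)$. Hence
there are $\ell_n\in\cG_{s_n}$ with
\[
x\in S(\Theta,\ell_n)\subset S(\theta_{s_n},\ell_n).
\]

We now show that these sections shrink to $x$. Given $\varepsilon>0$, take
$m$, $c$, and $\xi$ from Lemma~\ref{lem:localize}. Choose $\mu\in(0,1)$ such
that $R_m=\xi$ on $\Omega\cap B(x,2\mu)$. By \eqref{eq:recursion}, the
function $R_m$ enters $\theta_{s_m}$ with coefficient $\eta_{s_m}$. Each
later step multiplies by $1-\lambda_{s_n}$ and adds a convex function. As
$\lambda_{s_n}\leq2^{-n-1}$, the product of these factors is at least $1/2$.
Therefore, with $\kappa:=\eta_{s_m}/2$, the function
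$\theta_{s_n}-\kappa R_m$ is convex for all $n\geq m$.

Let $n\geq m$, $y\in S(\Theta,\ell_n)$, and $z:=(1-\mu)x+\mu y$. Then
$z\in\Omega\cap B(x,2\mu)$, and
\begin{align*}
\kappa\mu\bigl(R_m(y)-\xi(y)\bigr)
&=\kappa\bigl((1-\mu)R_m(x)+\mu R_m(y)-R_m(z)\bigr)\\
&\leq(1-\mu)\theta_{s_n}(x)+\mu\theta_{s_n}(y)-\theta_{s_n}(z)\\
&<\ell_n(z)-\theta_{s_n}(z)\leq\eta_{s_n}\leq4^{-n}.
\end{align*}
If $4^{-n}<\kappa\mu c$, it follows that $R_m(y)<\xi(y)+c$, and hence
$\|y-x\|<\varepsilon$. Thus $x\in S(\Theta,\ell_n)\subset B(x,\varepsilon)$
for all large $n$.
\end{proof}

On a level set of a convex function, sections become slices. This gives the
renorming theorem.

\begin{theorem}\label{thm:renorming}
Let $X$ be a normed space with a coordinate system and a locally countable
norm $\|\cdot\|$. For every $\varepsilon>0$ there is a norm $N$ with
$\|\cdot\|\leq N\leq(1+\varepsilon)\|\cdot\|$ such that $\BP(N)$ contains a
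$\sigma$-discrete directionally fine family.
\end{theorem}

\begin{proof}
Choose $0<\rho<1/6$ with $(1-6\rho)^{-1}\leq1+\varepsilon$. Let $\Theta$ and
the base $(S(\Theta,\ell))_{\ell\in\cG}$ be given by
Proposition~\ref{prop:tree}. Put
$\widetilde\Theta(y):=\max\{\Theta(y),\Theta(-y)\}$, and let
$\widetilde\cG$ consist of the functions $\ell$ and $y\mapsto\ell(-y)$,
$\ell\in\cG$. The corresponding sections of $\widetilde\Theta$ are contained
in the sets $\pm S(\Theta,\ell)$, so they are $\sigma$-discrete. They still
form a base of $\Omega$, because $\widetilde\Theta(x)$ equals $\Theta(x)$ or
$\Theta(-x)$ at every $x$.

The set $B:=\{y\in\Omega:\widetilde\Theta(y)\leq1/2\}$ is closed, convex,
and symmetric, and $(\frac12-3\rho)B_X\subset B\subset\frac12B_X$. Let $q$
be its Minkowski functional. Since $\widetilde\Theta$ is continuous and
convex and $\widetilde\Theta(0)<1/2$, the unit sphere of $q$ is
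$S_q=\{\widetilde\Theta=1/2\}$. Hence the sets
\[
W_\ell:=S_q\cap S(\widetilde\Theta,\ell)=\{y\in S_q:\ell(y)>1/2\},
\qquad\ell\in\widetilde\cG,
\]
form a $\sigma$-discrete base of $S_q$. This remains true if we keep only
those that are nonempty and have $q$-diameter less than $2$.

For such a set, $\ell$ is not constant. Thus
$W_\ell=\{y\in S_q:f(y)>\alpha\}$, where $f$ has norm one with respect to
$q$ and $\alpha<1$. Moreover $\alpha>0$, since otherwise the closure of
$W_\ell$ would contain two antipodal points of $S_q\cap\ker f$. Therefore
$W_\ell=S_q\cap\intt C$ for some $C\in\BP(q)$, and
$S_q\cap C=\overline{W_\ell}$. Taking closures preserves uniform
discreteness, so these cones form a $\sigma$-discrete directionally fine
family. The norm $N:=q/2$ has the same Bishop--Phelps cones as $q$ and
satisfies the stated inequalities.
\end{proof}

\section{The Characterization and Classical Spaces}

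We now combine the two preceding sections and apply the result to the usual
nonseparable spaces.

\begin{theorem}\label{thm:main}
Let $X$ be a normed space with a coordinate system, for instance a subspace
of a Banach space with a strong Markushevich basis. The following assertions
are equivalent:
\begin{enumerate}
\item[(i)] For some equivalent norm $N$, the family $\BP(N)$ contains a
$\sigma$-discrete directionally fine subfamily.
\item[(ii)] For some equivalent norm $N$, the family $\BP(N)$ contains a
point-countable directionally fine subfamily.
\item[(iii)] For some equivalent norm $N$, every cone $L$ is separated from
every closed cone $K$ with $L\cap K=\{0\}$ by a point-countable subfamily of
$\BP(N)$.
\item[(iv)] $X$ has an equivalent locally countable norm.
\end{enumerate}
The implications
$\mathrm{(i)}\Rightarrow\mathrm{(ii)}\Rightarrow\mathrm{(iii)}
\Rightarrow\mathrm{(iv)}$ hold in every normed space.
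\end{theorem}

\begin{proof}
Every $\sigma$-discrete family is point-countable, so (i) implies (ii).
Proposition~\ref{prop:separation} and Theorem~\ref{thm:necessary}, applied
in $(X,N)$, give the next two implications. Finally, (iv) implies (i) by
Theorem~\ref{thm:renorming}.
\end{proof}

In the absence of $c_0$, the characterization becomes an embedding
condition.

\begin{corollary}\label{cor:linfty}
Let $X$ be a Banach space with a coordinate system and without copies of
$c_0$. The assertions of Theorem~\ref{thm:main} hold if and only if $X$
embeds into $\ell_\infty$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with Proposition~\ref{prop:dichotomy} and
Example~\ref{ex:lc}.
\end{proof}

Recall that a Banach space is \emph{weakly Lindel\"of determined} if it has
a Markushevich basis such that each $f\in X^*$ vanishes at all but countably
many of its vectors \cite[Chapter~5]{HMVZ}. A norm \emph{locally depends on
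countably many functionals} if every $x\neq0$ has an open neighborhood $U$
on which $\|y\|$ is a function of $(f(y))_{f\in A}$, for some countable
$A\subset X^*$; see \cite{FaZi}.

\begin{corollary}
A weakly Lindel\"of determined Banach space satisfies the assertions of
Theorem~\ref{thm:main} if and only if it has an equivalent norm that locally
depends on countably many functionals.
\end{corollary}

\begin{proof}
By Remark~\ref{rem:coordinates}, Theorem~\ref{thm:main} applies. A locally
countable norm clearly has the stated property. Conversely, let $U$ and $A$
be as above and put $Z:=\bigcap_{f\in A}\ker f$. All but countably many
basis vectors lie in $Z$, so $X/Z$ is separable. For $y\in U$, the norm is
constant on a neighborhood of $y$ in $y+Z$. By convexity, $\|y\|=d(y,Z)$.
The norm of the separable space $X/Z$ is the supremum of countably many
functionals of norm at most one. Composing them with the quotient map gives
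the required representation on $U$.
\end{proof}

The classical spaces display three different behaviors.

\begin{corollary}
Let $\Gamma$ be an infinite set. The assertions of Theorem~\ref{thm:main}
hold
\begin{enumerate}
\item[(a)] for $\ell_p(\Gamma)$, $1<p<\infty$, if and only if $\Gamma$ is
countable;
\item[(b)] for $\ell_1(\Gamma)$, and likewise for $C(\{-1,1\}^\Gamma)$, if
and only if $|\Gamma|\leq2^{\aleph_0}$;
\item[(c)] for $c_0(\Gamma)$, and for every subspace of a $c_0$-sum of
separable Banach spaces, without any restriction on cardinality.
\end{enumerate}
\end{corollary}

\begin{proof}
The unit vectors of $\ell_p(\Gamma)$, $1\leq p<\infty$, and the Walsh
functions in $C(\{-1,1\}^\Gamma)$ form strong Markushevich bases. A
$c_0$-sum of separable Banach spaces is weakly compactly generated. Thus all
the spaces listed have coordinate systems.

Part (a) follows from Corollary~\ref{cor:linfty}, since a reflexive space
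embeds into $\ell_\infty$ exactly when it is separable. Part (c) follows
from Example~\ref{ex:lc}.

For (b), the coordinate functions span an isometric copy of $\ell_1(\Gamma)$
in $C(\{-1,1\}^\Gamma)$. If $|\Gamma|\leq2^{\aleph_0}$, the cube
$\{-1,1\}^\Gamma$ is separable by the Hewitt--Marczewski--Pondiczery
theorem. Both spaces then embed isometrically into $\ell_\infty$, and so
satisfy (iv). If $|\Gamma|>2^{\aleph_0}=|\ell_\infty|$, then
$\ell_1(\Gamma)$ neither embeds into $\ell_\infty$ nor contains $c_0$. By
Proposition~\ref{prop:dichotomy}, (iv) fails for it, and hence for every
space containing it.
\end{proof}

The full statement of Proposition~\ref{prop:dichotomy} also excludes spaces
built entirely from copies of $c_0(\Gamma)$.

\begin{example}
Let $X$ be the $\ell_2$-sum of a sequence $(Y_n)$ of copies of
$c_0(\omega_1)$. No $Y_n$ embeds into $\ell_\infty$, and every series
$\sum h_n$ with $h_n\in Y_n$ and bounded partial sums converges
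unconditionally. Hence $X$ fails the assertions of Theorem~\ref{thm:main},
although each summand satisfies them.
\end{example}

\begin{remark}\label{rem:hypothesis}
Some structural hypothesis is needed for (iv)$\Rightarrow$(i). By
\cite[Theorem~4.1]{GM}, a norm as in (i) has property~$(G)$, and is
therefore a Kadec norm. The space $\ell_\infty$ satisfies (iv) but has no
equivalent Kadec norm; see \cite[Section~II.7]{DGZ}.
\end{remark}

\section{Conclusions}

Property~$(G)$ decides whether narrow Bishop--Phelps cones exist around
every direction. Whether they can be selected with countable overlap is a
separate matter, governed by local countability of an equivalent norm. In
spaces with a coordinate system, point-countable separation of one
hyperplane from one closed cone already implies, after renorming, the
existence of a $\sigma$-discrete directionally fine family. Arbitrary cones
can then be approximated and separated with locally max-type functions. This
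is possible in $c_0(\Gamma)$ and in $\ell_1([0,1])$, and impossible in every
nonseparable reflexive space.

We leave two questions open. The first, suggested by
Remark~\ref{rem:hypothesis}, is whether the coordinate system in
Theorem~\ref{thm:main} can be replaced by the existence of an equivalent
norm with property~$(G)$. The second concerns approximation.
Theorem~\ref{thm:renorming} approximates every locally countable norm, and
we do not know whether the norms in Theorem~\ref{thm:main}(i) are dense
among all equivalent norms as soon as one of them exists.

\end{document}
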